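# RANK-ONE CORRECTIONS WITHOUT EIGENVALUE SEPARATION IN MARKOVIAN DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider solving Bellman's equation $x=F(x)$ by corrections $x:=x+\gamma d$, where $d$ or $-d$ is the indicator vector of a set of states. We assume that a solution exists, and that an upper bound for it and a vector with $x<F(x)$ are known. This covers discounted problems and stochastic shortest path problems with positive costs. For $n$ states and $m$ state-control pairs, we show that if $d$ is chosen by a minimum cut computation, then after an initial phase, whose length is logarithmic in the horizon, a guaranteed error bound is halved every $O(n^2m)$ corrections. This rate is independent of the discount factor, the eigenvalues of the policies, and the changes of policy. We also show that a solution set of Bellman inequalities with finite positive widths is approximated within a factor $O(n\log^2 n)$ by the ball of an ultrametric on the states, and that a factor $n$ is necessary. This yields a randomized correction method for arbitrary control sets, which uses only the signs of residuals and needs $n^4$ steps per digit of accuracy, up to logarithmic factors.

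## 1. INTRODUCTION

Consider the equation $x=F(x)$, where

$$F_i(x)=\inf_{u\in U(i)}\Big\{h_i(u)+\sum_{j=1}^n q_{ij}(u)x_j\Big\},\qquad i=1,\ldots,n. \tag{1}$$

The $q_{ij}(u)$ are nonnegative with row sums at most one, and the infima are finite. We introduce a termination state $0$, and write $q_{i0}(u)=1-\sum_{j\ge1}q_{ij}(u)$ and $V=\{0,1,\ldots,n\}$. (Vector inequalities are componentwise, prime denotes transposition, $e$ is the vector of ones, $1_S$ is the indicator vector of $S$, and $\log$ has base 2.)

**Assumption 1:** $F$ has a fixed point $x^*$, and we are given a vector $x^0$ and positive scalars $R$ and $H$ such that

$$x^*\le x^0+Re,\qquad F(x^0)\ge x^0+(R/H)e. \tag{2}$$

The number $H$ plays the role of a horizon. If all row sums are at most $\alpha<1$ and $|h_i(u)|\le c$, we can take $x^0=-2ce/(1-\alpha)$, $R=3c/(1-\alpha)$, and $H=3/(1-\alpha)$. This includes discounted Markov renewal problems. For a stochastic shortest path problem with one-stage costs at least $c>0$ and optimal costs at most $R$, we can take $x^0=0$ and $H=R/c$. Policies that never terminate are allowed.

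Under Assumption 1,

$$x\le F(x)\quad\Longrightarrow\quad x\le x^*. \tag{3}$$

Indeed, by concavity, $y=(1-t)x+tx^0$ satisfies $y<F(y)$ for $t\in(0,1]$. If $c=\max_i(y_i-x_i^*)$ were nonnegative, a maximizing $i$ would give $y_i<F_i(x^*+ce)\le x_i^*+c=y_i$. Hence $y<x^*$, and we let $t\to0$. Applying (3) to $F(x^0)$ shows that $H\ge1$.

Corrections of value iteration along $e$ go back to MacQueen [McQ66]; see also [Mor71] and [PoT78]. Bertsekas [Ber95] showed that for a fixed policy, a correction along a dominant eigenvector makes the subdominant eigenvalue govern the convergence rate. He pointed out two limitations: the method gains little unless these two eigenvalues are separated, and the analysis does not cover changes of policy. Corrections that are constant on adaptively chosen groups of states were proposed in [BeC89], without a polynomial bound.

The two limitations persist in later work. The deflation method of [LRR25] removes several eigenvalues for a fixed policy. For the mapping (1) it has rank one and global rate $\alpha$, and it attains the subdominant rate asymptotically when the optimal policy is unique. The rate proved in [KOM25] is that of value iteration, and the rate in [Lee26] is a joint spectral radius that can equal $\alpha$.

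The purpose of this paper is to show that rank-one corrections can be freed from both limitations. With suitable directions of zeros and ones, they converge at a rate that depends only on the size of the problem, and they solve it in a polynomial number of steps.

To describe the method, let the control sets be finite. Index the $m$ state-control pairs by $a$, let $i(a)$ be the state of pair $a$, and define the residuals

$$r_a(x)=h_a+\sum_{j=1}^n q_{aj}x_j-x_{i(a)}.$$

Given $x$ with positive residuals and a scalar $\mu>0$, give each arc $(i,j)$, $i\ne j$, of $V$ the flow

$$w_{ij}=\sum_{a:\,i(a)=i}\frac{q_{aj}}{r_a(x)}\quad(i\ne0),\qquad w_{0j}=\frac1\mu. \tag{4}$$

For $S\subset V$, let $w^+(S)$ and $w^-(S)$ be the total flows entering and leaving $S$. Call $S$ *unbalanced* if

$$w^+(S)>(1+1/n)\,w^-(S). \tag{5}$$

The method starts with $x=x^0$ and $\mu=R$. If some $S$ is unbalanced, it sets $x:=x+\gamma d$, where

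$$d=\begin{cases}1_S&\text{if }0\notin S,\\-1_{V\setminus S}&\text{if }0\in S,\end{cases}\qquad \gamma=\frac{w^+(S)-w^-(S)}{2\big(w^+(S)+w^-(S)\big)^2}. \tag{6}$$

If no set is unbalanced, the current *phase* ends and $\mu$ is halved. MacQueen's direction corresponds to $S=\{1,\ldots,n\}$.

Our main observation is that the coarse test (5) certifies near-optimality, however long the horizon (Prop. 1). Cuts are classical ascent directions in network optimization [Has83], and cycles and cuts have been combined with barrier functions in [WaZ92] and [BCK24]. In a network, each constraint involves the difference of two prices, so an ascent direction can be decomposed into its level sets without loss. Here a constraint averages many differences, which may cancel, and that argument fails. We show that the loss is only a factor of order $n$. This is related to the entrywise stability of stationary distributions [OCi93].

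The method needs the transition probabilities, and it selects its directions from exponentially many candidates. In Section 3 we show that the set of solutions of a system of Bellman inequalities is well approximated by a single hierarchy of at most $2n$ sets of states (Prop. 2). This is an analog of John's ellipsoid theorem [Joh48], with nearly the same factor, but with $O(n)$ parameters in place of order $n^2$. In Section 4 we use the hierarchy to obtain a generic method. It treats $F$ as a black box, and its bound does not involve $m$ (Prop. 3).

These results concern what extrapolation can achieve. They do not improve the running time of the best interior point methods [BLL21], and we have not tested the methods numerically. For general sup-norm contractions, black-box algorithms with polynomially many queries [CLY24], and recently with polynomial time (see [Fea26]), are known. Our arguments use the concavity of $F$ and do not extend to games.

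## 2. MAIN RESULT

We number the phases $k=0,1,\ldots$, so that $\mu=2^{-k}R$ in phase $k$. For vectors with positive residuals, let

$$f_\mu(x)=\frac{e'x}{\mu}+\sum_a\ln r_a(x).$$

**Proposition 1:** Let the control sets be finite, let Assumption 1 hold, and consider the method (4)-(6) with any choice of unbalanced sets.

(a) The residuals remain positive, and each correction increases $f_\mu$ by at least $1/\big(4(2n+1)^2\big)$.

(b) At the end of phase $k$,

$$x\le x^*,\qquad \sum_{i=1}^n(x_i^*-x_i)\le 3m\,2^{-k}R. \tag{7}$$

(c) Phase $0$ has at most $4(2n+1)^2m\big(1+\ln(3mH)\big)$ corrections. Every later phase has at most $16(2n+1)^2m$.

In particular, for $\epsilon\in(0,1/2)$, the error is at most $\epsilon R$ after $O\big(n^2m\log(mH/\epsilon)\big)$ corrections.

The proof rests on the following lemma.

**Lemma 1:** Suppose that no set is unbalanced at $(x,\mu)$. Then for every $y\in\Re^n$ there exist $\lambda_1,\ldots,\lambda_n\in[1/3,3]$ such that

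$$\frac{e'(y-x)}{\mu}\le\sum_a\lambda_{i(a)}\Big(1-\frac{r_a(y)}{r_a(x)}\Big). \tag{8}$$

**Proof:** Let $v=y-x$, $v_0=0$, and $\beta=1+1/n$. Let $t_0<\cdots<t_p$ be the distinct values among $v_0,\ldots,v_n$, so that $p\le n$. Define $l(i)$ by $v_i=t_{l(i)}$. Each set $S_k=\{i\in V\mid v_i\ge t_k\}$ satisfies

$$w^+(S_k)-\beta w^-(S_k)\le0.$$

Multiply this inequality by $\beta^k(t_k-t_{k-1})$, add over $k=1,\ldots,p$, and consider the coefficient of $w_{ij}$.

If $v_j>v_i$, the arc enters $S_k$ for $l(i)<k\le l(j)$, and its coefficient is

$$\sum_{l(i)<k\le l(j)}\beta^k(t_k-t_{k-1})\ge\beta^{l(i)+1}(v_j-v_i).$$

If $v_j<v_i$, the arc leaves $S_k$ for $l(j)<k\le l(i)$, and its coefficient is

$$-\sum_{l(j)<k\le l(i)}\beta^{k+1}(t_k-t_{k-1})\ge\beta^{l(i)+1}(v_j-v_i).$$

If $v_j=v_i$, the coefficient is zero. Setting $\lambda_i=\beta^{l(i)-l(0)}$, we obtain

$$\sum_{i\in V}\lambda_i\sum_{j\ne i}w_{ij}(v_j-v_i)\le0.$$

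We have $\lambda_0=1$, and $\lambda_i\in[1/3,3]$ because $\beta^n<3$. For $i=0$ the inner sum equals $e'v/\mu$. For $i\ne0$, the identity $\sum_{j\in V}q_{aj}(v_j-v_{i(a)})=r_a(y)-r_a(x)$ shows that it equals $\sum_{a:\,i(a)=i}\big(r_a(y)/r_a(x)-1\big)$. This proves (8). **Q.E.D.**

**Proof of Proposition 1:** (a) The initial residuals are at least $R/H$ by (2). Consider a correction, and abbreviate $w^\pm=w^\pm(S)$. In both cases of (6) we have $r_a(x+\gamma d)=r_a(x)(1+\gamma s_a)$, where

$$s_a=\sum_{j\in S}\frac{q_{aj}}{r_a(x)}\ \text{ if }i(a)\notin S,\qquad s_a=-\sum_{j\in V\setminus S}\frac{q_{aj}}{r_a(x)}\ \text{ if }i(a)\in S.$$

Therefore

$$\frac{e'd}{\mu}+\sum_a s_a=w^+-w^-,\qquad\sum_a|s_a|\le w^++w^-.$$

Let $\omega=(w^+-w^-)/(w^++w^-)$. By (5), $1/(2n+1)<\omega\le1$. Since $|\gamma s_a|\le\omega/2\le1/2$, the residuals remain positive. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get

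$$f_\mu(x+\gamma d)-f_\mu(x)\ge\gamma(w^+-w^-)-\gamma^2(w^++w^-)^2=\omega^2/4.$$

(b) The first inequality follows from part (a) and (3). For the second, take $y=x^*$ in Lemma 1 and use $r_a(x^*)\ge0$.

(c) By part (a), it suffices to bound the total increase of the function $f$ within a phase. Let $x$ end a phase with parameter $\mu$, let $y$ have positive residuals, and put $\rho_a=r_a(y)/r_a(x)$. Lemma 1 gives

$$f_{\mu/2}(y)-f_{\mu/2}(x)\le\sum_a\big[2\lambda_{i(a)}(1-\rho_a)+\ln\rho_a\big].$$

The maximum of $2\lambda(1-\rho)+\ln\rho$ over $\rho>0$ is $2\lambda-1-\ln(2\lambda)$, which is less than $4$ for $\lambda\in[1/3,3]$. The increase in the next phase is thus at most $4m$.

For phase $0$, let $y$ have positive residuals, and put $s=e'(x^*-y)/R$. Since $y\le x^*$ and $0\le x^*-x^0\le Re$, we have

$$e'(y-x^0)\le(n-s)R,\qquad\|y-x^0\|_\infty\le(1+s)R.$$

It follows that

$$\frac{r_a(y)}{r_a(x^0)}\le1+2H(1+s)\le3mH(1+s/m).$$

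Using $n\le m$, we conclude that

$$f_R(y)-f_R(x^0)\le n-s+m\ln(3mH)+s\le m\big(1+\ln(3mH)\big).\qquad\textbf{Q.E.D.}$$

An unbalanced set is easy to find. Let $\nu_i$ be the net flow into node $i$. Then

$$w^+(S)-(1+1/n)w^-(S)=\sum_{i\in S}\nu_i-w^-(S)/n.$$

Give arc $(i,j)$ the capacity $w_{ij}/n$. Join a source to the nodes with $\nu_i>0$, and join the nodes with $\nu_i<0$ to a sink, using capacities $|\nu_i|$. The source side of a minimum cut maximizes the above expression. An iteration therefore requires one pass over the data and one minimum cut, and no linear system is solved.

Note that the proof is unaffected by additional steps that keep the residuals positive and do not decrease $f_\mu$. Value iteration steps and the eigenvector corrections of [Ber95] may be inserted whenever they meet these two conditions.

## 3. APPROXIMATION BY A HIERARCHY OF SETS

In this section vectors are indexed by $V$, and $N=n+1$. Call $G:\Re^V\to\Re^V$ a *Bellman mapping* if its components are concave and nondecreasing, and $G(x+ce)=G(x)+ce$ for all scalars $c$. Let

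$$K=\{x\mid x\le G(x)\}.$$

This set is closed and convex. It is also closed under addition of multiples of $e$ and under componentwise maximum. When $K$ is nonempty, define its *widths*

$$W(i,j)=\sup_{x,y\in K}\big[(x_j-x_i)-(y_j-y_i)\big].$$

They are symmetric and satisfy the triangle inequality. The diameter of a set of states refers to $W$ unless stated otherwise.

An *ultrametric* is a metric $\Delta$ on $V$ with $\Delta(i,k)\le\max\{\Delta(i,j),\Delta(j,k)\}$. We always take its nonzero values to be integer powers of two. Write $\Delta_i$ for the vector with components $\Delta(i,j)$, and let

$$B_\Delta=\{v\mid |v_i-v_j|\le\Delta(i,j)\text{ for all }i,j\}.$$

For $\theta>0$, we say that $\Delta$ is a *$\theta$-fit* for $G$ if $W\le\Delta$ and there is a vector $z$ such that

$$z_i\le G_i(z-\theta\Delta_i),\qquad i\in V. \tag{9}$$

Every $v\in B_\Delta$ satisfies $v\ge v_ie-\Delta_i$ for all $i$. A $\theta$-fit therefore gives

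$$z+\theta B_\Delta\subset K\subset z+B_\Delta. \tag{10}$$

Since $\pm\Delta_i\in B_\Delta$, it also gives

$$W(i,j)\ge2\theta\Delta(i,j). \tag{11}$$

**Proposition 2:**

(a) Every Bellman mapping with $K$ nonempty and $0<W(i,j)<\infty$ for all $i\ne j$ has a $\theta$-fit with $\theta=1/(8N\log^2N)$.

(b) There is such a mapping for which $z+\theta B\subset K\subset z+B$ implies $\theta\le1/n$, for every $z\in K$ and every set $B$ with $B=-B$.

The ultrametric is built by splitting $V$ repeatedly into two pieces until only singletons remain. To *split a piece $P$ according to a vector $v$*, sort the values $v_i$, $i\in P$. Then cut at a gap between consecutive values for which the product of the gap's length and the size of the smaller side is maximal. Charging a cut to its smaller side is a standard device in graph decomposition; see [Bar96] and [AAL18] for related hierarchical and level-set constructions.

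**Lemma 2:** Suppose that each piece $P$ with $|P|\ge2$ has a label $D_P$, which is a power of two, is at least the diameter of $P$, and is at most the label of its parent. Suppose that $P$ is split according to $v=y-\tilde y$, where $y,\tilde y\in K$ may depend on $P$, and

$$\max_{i\in P}v_i-\min_{i\in P}v_i\ge D_P/c.$$

Let $\Delta(i,j)$ be the label of the piece whose split separates $i$ from $j$. Then $\Delta$ is a $\theta$-fit with $\theta=1/(4cN\log^2N)$.

**Proof:** The conditions on the labels imply that $\Delta$ is an ultrametric and that $W\le\Delta$. Let $g_P$ be the length of the chosen gap, and let $k_P$ be the size of the smaller side. With $p=|P|$, we have $\sum_{k=1}^{p-1}1/\min\{k,p-k\}\le2\log p$. The gaps add up to at least $D_P/c$, so

$$g_Pk_P\ge\frac{D_P}{2c\log N}.$$

A state lies on the smaller side of at most $\log N$ splits, so $\sum_Pk_P\le N\log N$. The weights $\lambda_P=k_P/\sum_{\tilde P}k_{\tilde P}$ therefore satisfy

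$$\lambda_Pg_P/2\ge\theta D_P. \tag{12}$$

For each $P$, let $t$ be the midpoint of the chosen gap, and put $z^P=\max\{y-te,\tilde y\}$. For $i\in P$, let $A(P,i)$ be the side of the split that does not contain $i$. For $i\notin P$, let $A(P,i)$ be empty. We claim that

$$z_i^P\le G_i\big(z^P-(g_P/2)1_{A(P,i)}\big). \tag{13}$$

For $i\notin P$ this holds because $z^P\in K$. If $i\in P$ and $v_i>t$, then $z_i^P=y_i-t\le G_i(y-te)$. Moreover $y-te\le z^P$, with a margin of at least $g_P/2$ on $A(P,i)$, which gives (13). If $i\in P$ and $v_i<t$, the same argument applies with $\tilde y$ in place of $y-te$.

Now let $z=\sum_P\lambda_Pz^P$. By (13) and concavity,

$$z_i\le G_i\Big(z-\sum_P\lambda_P(g_P/2)1_{A(P,i)}\Big).$$

Each $j\ne i$ lies in exactly one set $A(P,i)$, and for that piece $D_P=\Delta(i,j)$. Thus (12) yields (9). **Q.E.D.**

**Proof of Proposition 2:** (a) Let $D_P$ be the smallest power of two that is at least the diameter of $P$. The diameter exceeds $D_P/2$, so Lemma 2 applies with $c=2$.

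(b) Let $G_i(x)=1+x_{i+1}$, with indices modulo $N$. As $x$ ranges over $K$, the slacks $s_i(x)=1+x_{i+1}-x_i$ range over all nonnegative vectors with sum $N$. Choose $i$ with $s_i(z)\le1$, and $x\in K$ with $s_i(x)=N$. Since $x-z\in B$, we have $z-\theta(x-z)\in K$. Hence $\theta\big(N-s_i(z)\big)\le s_i(z)$, and $\theta\le1/n$. **Q.E.D.**

An ultrametric supplies a small family of directions. Its *balls* are the sets $\{j\mid\Delta(i,j)\le t\}$, $t\ge0$. Any two are nested or disjoint, so there are at most $2n$ balls other than $V$. For each such ball $C$, let $\Delta_C$ be the $\Delta$-diameter of its parent, the smallest ball that properly contains it. We will use two facts.

First, the values $\Delta_C$ along a chain of balls are distinct powers of two, so

$$\sum_{C:\,|C\cap\{i,j\}|=1}\Delta_C\le4\Delta(i,j),\qquad i\ne j. \tag{14}$$

Second, every $v\in B_\Delta$ can be written as

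$$v=ce+\sum_C\xi_C\Delta_C1_C,\qquad|\xi_C|\le1. \tag{15}$$

To see this, choose a representative state in each ball. Let $\xi_C\Delta_C$ be the value of $v$ at the representative of $C$, minus its value at the representative of the parent.

## 4. A GENERIC VERSION

We now allow arbitrary control sets. The only access to $F$ is through *sign tests*, each of which tells whether $x_i\le F_i(x)$ for a chosen $x$ and $i$. We assume exact arithmetic and a source of uniform random numbers.

**Proposition 3:** Let Assumption 1 hold and let $\epsilon,\delta\in(0,1/2)$. Put $k=\lceil\log(H/\epsilon)\rceil$ and $\Lambda=\lceil\log(Nk/\delta)\rceil$. There is a randomized method that, with probability at least $1-\delta$, returns a vector $\ell$ with

$$\ell\le F(\ell),\qquad0\le x^*-\ell\le\epsilon Re.$$

It takes $O(k\Lambda^2N^4\log^5N)$ steps and stores $O(n+\Lambda)$ numbers. Each step consists of $O(n)$ sign tests and at most one correction along an indicator vector.

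Unlike the method of Section 2, this method is not a single sequence of corrections. It consists of many runs, whose results are used to update a lower bound and a hierarchy. Within a run, we alternate between restoring feasibility and improving an objective, as in [Pol67]. Between runs, we change the feasible set gradually and approximate it anew, as is done with ellipsoids in [LoV06].

The first lemma replaces knowledge of the transition probabilities. Its proof smooths a height function, an idea used in [LSV18].

**Lemma 3:** Let $Z\subset\Re^n$ be closed and convex, and suppose that $\zeta\in Z$ and $\tilde\zeta\ge\zeta$ imply $\tilde\zeta\in Z$. Suppose also that $0\notin Z$, and that $Me\in Z$ for a known integer $M$. Using $\lceil\log(n(M+1))\rceil$ membership tests, we can draw a random index $J$ such that $E[\zeta_J]\ge-1$ for every fixed $\zeta\in Z$.

**Proof:** Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$. Consider the nondecreasing path

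$$p_j(t)=U_j+\lfloor t-U_j\rfloor\in(t-1,t].$$

It is outside $Z$ at $t=0$ and inside $Z$ at $t=M+1$. In between it makes $n(M+1)$ unit jumps, almost surely in one coordinate at a time. Find by bisection the jump at which the path enters $Z$, and let $J$ be its coordinate.

Let $\phi(\zeta)=\min\{t\mid\zeta+te\in Z\}$. This function is finite, convex, and nonincreasing. It satisfies $\phi(\zeta+ce)=\phi(\zeta)-c$ and $\phi(0)>0$. Let $\bar\phi(\zeta)=E[\phi(\zeta-Y)]$, where $Y$ is uniform on $[0,1]^n$. The function $\bar\phi$ is convex and continuously differentiable.

Let $Y^{j,0}$ and $Y^{j,1}$ denote $Y$ with its $j$th coordinate set to $0$ and to $1$, respectively. The jump times of coordinate $j$ have unit intensity on the line. At a jump at time $t$, the points before and after the jump are distributed as $te-Y^{j,1}$ and $te-Y^{j,0}$. Therefore

$$P(J=j)=\int P\big(\phi(-Y^{j,0})\le t<\phi(-Y^{j,1})\big)\,dt=E\big[\phi(-Y^{j,1})-\phi(-Y^{j,0})\big]=-\frac{\partial\bar\phi}{\partial\zeta_j}(0).$$

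By convexity, $E[\zeta_J]\ge\bar\phi(0)-\bar\phi(\zeta)$. Finally, $\bar\phi(0)\ge\phi(0)>0$, and for $\zeta\in Z$ we have $\bar\phi(\zeta)\le\phi(\zeta-e)\le1$. **Q.E.D.**

In the next two lemmas, $G$ is a Bellman mapping with a known $\theta$-fit $\Delta$ and a known point $y^0\in K$. The vector $z$ of (9) need not be known. A test tells whether $x_i\le G_i(x)$, and $L$ is a positive integer.

**Lemma 4:** Given states $i_0\ne j_0$, there is a procedure, called a *probe*, that takes $O\big((N+L)/\theta^2\big)$ steps and returns $y\in K$. With probability at least $1-\exp(-L)$,

$$y_{j_0}-y_{i_0}\ge\max_{x\in K}(x_{j_0}-x_{i_0})-W(i_0,j_0)/4. \tag{16}$$

Each step uses $N+O(\log(N/\theta))$ tests and at most one correction along the indicator vector of a ball.

**Proof:** Let $\eta=1/\lceil64/\theta\rceil$. The iterates have the form

$$y=y^0+\sum_C\xi_C\Delta_C1_C,\qquad|\xi_C|\le1,$$

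starting from $\xi=0$. A step first selects a pair $(i,j)$.

If $y\in K$, take $(i,j)=(i_0,j_0)$. Otherwise take $i$ with $y_i>G_i(y)$. For $\zeta\in\Re^{V\setminus\{i\}}$, let $y(\zeta)$ have $i$th component $y_i$, and components $y_j+4\eta\zeta_j\Delta(i,j)$ for $j\ne i$. Put

$$Z=\{\zeta\mid y_i\le G_i(y(\zeta))\}.$$

By (14), $y(e/\eta)\ge y^0+(y_i-y_i^0)e$, so $e/\eta\in Z$. Draw $j$ by Lemma 3.

Next, select each ball $C$ that contains exactly one of $i$ and $j$ with probability $\Delta_C/(4\Delta(i,j))$. With the remaining probability do nothing. Increase $\xi_C$ by $\eta$ if $j\in C$, decrease it by $\eta$ if $i\in C$, and truncate the result to $[-1,1]$. After $T=(4N+200L)/\eta^2$ steps, return the best iterate found in $K$.

For the analysis, let $x^+$ attain the maximum in (16), and put $x=(7x^++z)/8$. By concavity,

$$x_i\le G_i(x-\theta\Delta_i/8)\le G_i(x-8\eta\Delta_i),\qquad i\in V. \tag{17}$$

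Let $v=x-y$. We claim that, unless $y$ lies in $K$ and satisfies (16),

$$E\Big[\frac{v_j-v_i}{\Delta(i,j)}\Big]\ge4\eta, \tag{18}$$

where the expectation is conditional on the past.

Suppose first that $y\in K$. The difference $x_{j_0}-x_{i_0}$ is within $W(i_0,j_0)/8$ of the maximum. Hence $v_{j_0}-v_{i_0}\ge W(i_0,j_0)/8$, and (18) follows from (11). Suppose next that $y\notin K$. Subtracting $v_i$ from both sides of (17) shows that the vector with components

$$\zeta_j=\frac{v_j-v_i}{4\eta\Delta(i,j)}-2$$

lies in $Z$. Then (18) follows from Lemma 3.

Since $x-y^0\in B_\Delta$, it has a representation (15), with coefficients $\xi^*$. Truncation does not increase the Euclidean distance from $\xi^*$. By (18), the expected change of $\|\xi-\xi^*\|^2$ in a step is at most

$$-\frac\eta2\,E\Big[\frac{v_j-v_i}{\Delta(i,j)}\Big]+\eta^2\le-\eta^2.$$

Let $\xi^t$ denote the coefficients after $t$ steps. The process $\|\xi^t-\xi^*\|^2+t\eta^2$, stopped at the first success, is a supermartingale. Its initial value is at most $2N$, and its increments are at most $5\eta$ in absolute value. If there is no success in $T$ steps, it increases by at least $T\eta^2-2N\ge T\eta^2/2$. By Azuma's inequality this has probability at most

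$$\exp\Big(-\frac{(T\eta^2/2)^2}{2T(5\eta)^2}\Big)=\exp(-T\eta^2/200)\le\exp(-L).\qquad\textbf{Q.E.D.}$$

**Lemma 5:** Using $O(LN\log N)$ probes and $O(N+L)$ storage, we can construct a $\theta_0$-fit for $G$, where

$$\theta_0=\frac1{64N\log^2N}.$$

The probability of failure is $O(LN\log N)\exp(-L)$.

**Proof:** Two successful probes in opposite directions give $y,\tilde y\in K$ such that $(y-\tilde y)_j-(y-\tilde y)_i$ lies between $W(i,j)/2$ and $W(i,j)$. Call this number an *estimate* of $W(i,j)$, and let the estimate of $W(j,j)$ be zero. We carry out the construction of Lemma 2 from such estimates.

Call a piece *fresh* if it is $V$, or if its size is at most $3/4$ of the size of its nearest fresh proper ancestor. When a fresh piece $P_0$ appears, do the following for each $j\in P_0$. Draw $200L$ independent uniform partners from $P_0$, estimate their widths from $j$, and store the $(120L)$th smallest estimate as $\rho_j$.

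By the Dvoretzky-Kiefer-Wolfowitz inequality [Mas90], the empirical distribution function of $200L$ independent samples is uniformly within $0.05$ of the true one, except with probability $2\exp(-L)$. Apply this to the true widths of the sampled pairs. Barring failures, we obtain:

(i) At least 55% of the states $i\in P_0$ satisfy $W(i,j)\le2\rho_j$.

(ii) At least 35% of the states $i\in P_0$ satisfy $W(i,j)\ge\rho_j$.

Any two of the sets in (i) intersect, so $W(i,j)\le2\rho_i+2\rho_j$ for all $i,j\in P_0$.

To split a piece $P$, let $P_0$ be the smallest fresh piece containing it, so that $|P|>3|P_0|/4$. Let $j$ maximize $\rho_j$ over $P$. The diameter of $P$ is at most $4\rho_j$, and $\rho_j>0$ by (11). Let $D_P$ be the smallest power of two that is at least $4\rho_j$, or the label of the parent if that is smaller.

By (ii), at least a tenth of the states $i\in P$ satisfy $W(i,j)\ge\rho_j$. Draw $200L$ new partners for $j$ from $P$ and estimate their widths. Except with probability $\exp(-L)$, one of them is such a state, and then the largest estimate is at least $\rho_j/2\ge D_P/16$. Split $P$ according to the corresponding vector $y-\tilde y$. Lemma 2 now applies with $c=16$.

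There are $n$ splits, and each state belongs to $O(\log N)$ fresh pieces. This gives the number of probes, and a union bound gives the failure probability. We need to store only the two hierarchies, the current values $\rho_j$, one batch of estimates, and a constant number of vectors. **Q.E.D.**

**Proof of Proposition 3:** By translating and scaling, assume that $x^0=0$ and $R=1$. Then $0\le x^*\le e$ and $F(0)\ge e/H$. For $x\in\Re^V$, write $\hat x=(x_1-x_0,\ldots,x_n-x_0)$. Given $b>0$ and $\ell\in\Re^n$, define

$$G_0(x)=\min_{j\ge1}(x_j-\ell_j),\qquad G_i(x)=x_0+\min\{F_i(\hat x),b\},\quad i\ge1.$$

This is a Bellman mapping, because $x_0+F_i(\hat x)=\inf_u\{h_i(u)+\sum_{j\in V}q_{ij}(u)x_j\}$. Its feasible set is

$$K=\{x\mid\ell\le\hat x\le be,\ \hat x\le F(\hat x)\}.$$

A test for $G$ requires at most one sign test for $F$.

The method proceeds in stages. At the start of each stage, $(0,\ell)\in K$ and a $(\theta_0/4)$-fit is known. Initially $\ell=0$ and $b=2^{-\lceil\log H\rceil}$. Then $K=\{x\mid0\le\hat x\le be\}$, and the ultrametric with constant value $2b$ is a $(1/4)$-fit, with $z=(0,b/2,\ldots,b/2)$.

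A stage first constructs a $\theta_0$-fit $\Delta$ by Lemma 5. It then changes $G$ in one of two ways.

(1) *If $b<1$, double $b$.* Here $\ell=0$. The mapping $G$ increases, so (9) still holds. If $x$ lies in the new $K$, then $x/2$ lies in the old one, by concavity and $F(0)\ge0$. Hence the widths at most double.

(2) *If $b=1$, raise $\ell$.* By (3), the maximum of $x_j-x_0$ over $K$ is $x_j^*$, and $W(0,j)=x_j^*-\ell_j$. Probe each pair $(0,j)$, and let $\bar y$ be the componentwise maximum of the resulting vectors $\hat y$. Then

$$\bar y\le F(\bar y),\qquad0\le x^*-\bar y\le(x^*-\ell)/4.$$

Replace $\ell$ by $(\ell+\bar y)/2$. By concavity the new $\ell$ satisfies $\ell\le F(\ell)$, and each component of its error is at most $5/8$ of the old one. The set $K$ shrinks, so the widths do not increase. Also, the new $\ell$ is at most the average of the old $\ell$ and $x^*$. By concavity, the average of $z$ and $(0,x^*)$ therefore satisfies (9) for the new $G$, with $\theta_0/2$ in place of $\theta$.

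In both cases $2\Delta$ is a $(\theta_0/4)$-fit for the new $G$, so the next stage can begin. After $O(k)$ stages we have $x^*-\ell\le\epsilon e$.

Take $L$ to be a sufficiently large constant multiple of $\Lambda$. The total failure probability, which is $O(kLN\log N)\exp(-L)$, is then at most $\delta$. (If a failure makes some operation undefined, the method stops.) There are $O(kLN\log N)$ probes, each with $O\big((N+L)N^2\log^4N\big)$ steps. This gives the stated bound. **Q.E.D.**

The proof uses only that $F$ is concave and nondecreasing, with $F(x+ce)\le F(x)+ce$ for $c\ge0$. Under Assumption 1, Prop. 3 therefore also applies to the Gauss-Seidel version of (1) and to entropy-regularized problems. The approximation factor in Prop. 2 is optimal up to $O(\log^2N)$. We do not know whether the powers of $n$ in Props. 1 and 3 can be reduced.
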